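# Adversarial Outliers in Reweighted Online PCA: The Exact Worst-Case Tilt for Gaussian Inliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much does online PCA gain against an adversary by down-weighting samples that lie far from its current subspace? We answer this for noiseless Gaussian inliers, outliers of norm at most one arriving with probability $p$, exact updates without forgetting, and a long clean start. For a class of weights that includes hard rejection and the Cauchy, Tukey and Welsch weights, we determine the largest tilt an adaptive adversary can ever cause. The formula holds in every dimension and rank, and for every $p$ except one critical value, where the tilt jumps to $\pi/2$. If $\lambda^2$ is the smallest inlier variance, plain PCA breaks down at odds $p/(1-p)=\lambda^2$. Narrow Cauchy weights break down at about $0.69\lambda$, and no nonincreasing, mildly regular weight survives beyond $\sqrt{2/\pi}\,\lambda+\lambda^2$. The formula fails for Huber's weight: in a rank-two example, an oscillating attack defeats all sufficiently narrow Huber weights at $p=64\lambda^{4/3}$.**

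## I. Introduction

Pimentel-Alarcón, Biswas and Solís-Lemus [1] found the unit outlier that tilts a PCA subspace the most. They also showed experimentally that a small fraction of such outliers derails a subspace tracker. Their bound is exact, so improving it requires changing the estimator.

Their solution suggests how. The worst outlier makes an angle of at least $\pi/4$ with the subspace, so it is easy to spot. A tracker can discard samples with a large residual, or give them a small weight. This paper determines how far that remedy goes.

The difficulty is feedback. Each sample is judged by an estimate that earlier outliers have already moved, and it keeps its weight afterwards. Once the estimate is tilted, the inliers that would correct it are the ones that lose weight. One might guess that the worst attack pushes steadily in one direction until the inliers push back equally hard. However, the adversary can also reshape the spectrum, tilt many directions at once, and oscillate.

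We prove that the guess is exactly right, in the model of Section II, for all weights satisfying two convexity conditions. We then show that it is wrong for Huber's weight, by an unbounded factor.

*Organization of the paper.* Section II gives the model and the theorems. Section III reviews earlier work, Section IV evaluates the formula for specific weights, and Section V contains the proofs.

## II. Model and Main Results

Let $1\le r<d$ and $X=\operatorname{span}[\mathbf e_1,\dots,\mathbf e_r]\subset\mathbb R^d$. Inliers have law $\mathcal N(0,\boldsymbol\Sigma)$, where
$$\boldsymbol\Sigma=\operatorname{diag}(\lambda_1^2,\dots,\lambda_r^2,0,\dots,0),\qquad \lambda_1\ge\dots\ge\lambda_r=:\lambda>0 .$$
At each time $t\ge1$ an independent coin is tossed. With probability $1-p$, the sample $\mathbf y_t$ is a fresh inlier. With probability $p$, it is any vector of norm at most $1$, chosen by an adversary who sees the entire past.

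The estimator starts from $\mathbf C_0=n\boldsymbol\Sigma$, which represents $n$ clean samples, and sets
$$\delta_t=\operatorname{dist}(\mathbf y_t,Z_{t-1}),\qquad \mathbf C_t=\mathbf C_{t-1}+\omega(\delta_t)\,\mathbf y_t\mathbf y_t^\top . \tag{1}$$
Here $Z_t$ is spanned by $r$ leading eigenvectors of $\mathbf C_t$, with ties broken by any measurable rule. The *tilt* $\varphi_t$ is the largest principal angle between $X$ and $Z_t$.

**Definition 1** (Weights). *A* weight *is a nonincreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=1$ that is Lipschitz, except possibly for one jump to zero, where it is left-continuous. It is* admissible *if, allowing infinite values,*

- *(W1) $v\mapsto1/\omega(\sqrt v)$ is convex, and*
- *(W2) $t\mapsto\log\omega(e^t)$ is concave.*

Plain PCA, $\omega\equiv1$, is admissible. So are the following, for every width $s>0$.

| Weight | $\omega(\delta)$ |
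|---|---|
| Hard rejection | $\mathbb 1\{\delta\le s\}$ |
| Cauchy | $(1+\delta^2/s^2)^{-1}$ |
| Tukey | $(1-\delta^2/s^2)_+^2$ |
| Welsch | $\exp(-\delta^2/s^2)$ |

With $g\sim\mathcal N(0,1)$ and $m(u):=\mathbb E[g^2\omega(u|g|)]$, define
$$b:=\max_{0\le\theta\le\pi/4}\omega(\sin\theta)\sin2\theta,\qquad \Psi(\varphi):=\lambda^2\sin(2\varphi)\,m(\lambda\sin\varphi).$$
One can read $b$ as the largest torque of one outlier, and $\Psi(\varphi)$ as the mean restoring torque of one inlier at tilt $\varphi$. Let $\theta^\star\in(0,\pi/4]$ attain $b$. Define the *critical odds* $\gamma:=\max_{[0,\pi/2]}\Psi/b$, and
$$\varphi^\star:=\begin{cases}\text{the smallest positive root of }(1-p)\Psi(\varphi)=pb, & p/(1-p)\le\gamma,\\ \pi/2, & p/(1-p)>\gamma .\end{cases}\tag{2}$$

**Theorem 1.** *Let $\omega$ be a weight, $0<p<1$ and $\eta>0$.*

*(a) There is an adversary, observing neither the inliers nor the estimates, for which*
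$$\mathbb P\big(\sup\nolimits_t\varphi_t\ge\varphi^\star-\eta\big)\to1\quad\text{as }n\to\infty .$$

*(b) If $\omega$ is admissible and $p/(1-p)<\gamma$, then $\varphi^\star<\pi/4$, and for every adversary*
$$\mathbb P\big(\sup\nolimits_t\varphi_t>\varphi^\star+\eta\big)\le Ke^{-cn},$$
*where $K,c>0$ depend neither on $n$ nor on the adversary.*

So for admissible weights and noncritical $p$, the angle $\varphi^\star$ is the exact worst-case tilt over an infinite horizon as $n\to\infty$. As in [1], it depends on the inliers only through their weakest direction.

**Corollary 1.** *(i) Every weight has $\gamma\le\sqrt{2/\pi}\,\lambda+\lambda^2$.*

*(ii) For every admissible weight there is a Cauchy weight, of width $s\in(0,\infty]$, whose $\varphi^\star$ is no larger for any $p$ and $\lambda$.*

Huber's weight $\min(1,s/\delta)$ satisfies (W2) but not (W1). Its value of $\gamma$ tends to $\sqrt{2/\pi}\,\lambda$ as $s\to0$, so (2) would make it nearly optimal for small $\lambda$. In fact it fails much earlier.

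**Theorem 2.** *Let $r=2$, $d=3$, $\lambda_1=\lambda_2=\lambda$ and $64\lambda^{4/3}\le p<1$. For Huber's weight with any sufficiently small $s$, there is an adversary for which $\sup_t\varphi_t\to\pi/2$ in probability as $n\to\infty$.*

**Remark 1.** These results concern the estimator (1) with a fixed weight. They do not cover noisy inliers, or the truncation and rescaling used in the experiment of [1].

## III. Related Work

**Optimal attacks on PCA.** The single-outlier problem is solved in [1]. Li, Lai and Cui [2] extend it to rank-one and general modifications of bounded energy. In both, the estimator takes every sample at face value, so there is no feedback.

**Poisoning of online learners.** Rubinstein et al. [3] study gradual "boiling frog" attacks on retrained PCA detectors experimentally. The closest theory is that of Kloft and Laskov [4], who bound the displacement of an online *centroid* that rejects distant points, including when the adversary controls only a fraction of the stream. A centroid has no spectrum to manipulate, and Theorem 2 shows that this difference matters. We know of no earlier exact worst-case tilt or breakdown fraction for (1) with a nonconstant weight.

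**Reweighted PCA.** Residual weights are used in robust incremental PCA [5, 6]. The balance in (2) is the analogue of the maximum-bias equations of offline robust regression [7]. Our contribution is to show that time-varying attacks cannot beat this balance for admissible weights, and can for Huber's.

**Tools.** Inequality (3) below is the usual majorization behind reweighted least squares; see [8] for online majorization. Lemma 4 is a standard fluid limit in the style of [9]. We also use Prékopa's theorem that marginals of log-concave functions are log-concave [10], and the following result of Latała and Oleszkiewicz [11].

**S-inequality.** *Let $\mathbf g$ be a standard Gaussian vector and $D$ a closed, convex, origin-symmetric set. If $\mathbb P(\mathbf g\in D)=\mathbb P(|g|\le a)$, then $\mathbb P(\mathbf g\in tD)\le\mathbb P(|g|\le ta)$ for $0\le t\le1$.*

## IV. Examples

For plain PCA, $b=1$ and $\gamma=\lambda^2$. Below the critical odds,
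$$\sin2\varphi^\star=\frac{p}{(1-p)\lambda^2}.$$
This is the angle of [1, Theorem 1] for outlier energy $p$ and inlier energy $(1-p)\lambda^2$.

Now let $\omega(\delta)=\omega_1(\delta/s)$, with $a\,\omega_1(a)$ bounded. Substituting $\lambda\sin\varphi=su$ and $\sin\theta=sa$ gives
$$\lim_{s\to0}\gamma=\lambda\,\frac{\sup_u u\,\mathbb E[g^2\omega_1(u|g|)]}{\sup_a a\,\omega_1(a)} .$$
The ratio is approximately $0.37$ for hard rejection and $0.69$ for Cauchy. It equals $\sqrt{2/\pi}\approx0.80$ for Huber.

For narrow hard rejection the transition is abrupt. The worst tilt is about $0.47s/\lambda$ just below the critical odds, and $\pi/2$ just above.

Finally, take isotropic inliers of unit mean energy, so that $\lambda^2=1/r$. Plain PCA breaks down at $p=1/(r+1)$. Reweighting raises this to order $1/\sqrt r$. By Theorem 1(a) and Corollary 1(i), no weight improves that order.

## V. Proofs

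Throughout, $\mathbf x\sim\mathcal N(0,\boldsymbol\Sigma)$. Define
$$\rho(\delta)=\int_0^\delta2a\,\omega(a)\,da,\qquad f(u)=\mathbb E\rho(u|g|),$$
$$F(Z)=\mathbb E\rho(\operatorname{dist}(\mathbf x,Z)),\qquad \mathbf Q(Z)=\mathbb E\big[\omega(\operatorname{dist}(\mathbf x,Z))\,\mathbf x\mathbf x^\top\big].$$
Then $f'(u)=2u\,m(u)>0$ for $u>0$, and $\rho(\delta)\le\delta^2$. The function $v\mapsto\rho(\sqrt v)$ is concave and vanishes at zero. Hence it is subadditive, and
$$\omega(\delta)(q-\delta^2)\ge\rho(\sqrt q)-\rho(\delta)\qquad(q,\delta\ge0).\tag{3}$$

### A. Proof of Theorem 1(b)

We show that $Z_t$ is unlikely ever to leave a sublevel set of $F$. At the first exit, $\mathbf C_t$ would need more energy outside $Z_t$ than the stream can have supplied.

**The shape of $\Psi$.** We have
$$m(e^t)=\sqrt{2/\pi}\int \exp(3y-e^{2y}/2)\,\omega(e^{t+y})\,dy .$$
By (W2) and Prékopa's theorem, this is log-concave in $t$. With $u=\lambda\sin\varphi$ we can write $\Psi=2\lambda\cos\varphi\cdot u\,m(u)$, so $\log\Psi$ is strictly concave in $\log u$.

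Therefore $\Psi$ increases strictly up to a unique maximizer $\varphi_c$. Since $m$ is nonincreasing, $\varphi_c\le\pi/4$. Since $\cos\varphi$ decreases, $u\,m(u)$ increases on $[0,\lambda\sin\varphi_c]$, so $f$ is convex there.

By hypothesis $\varphi^\star<\varphi_c$. Fix $\alpha$ with $\varphi^\star<\alpha\le\min(\varphi^\star+\eta,\varphi_c)$, and fix $b'>b$ with
$$(1-p)\Psi(\alpha)>pb' .\tag{4}$$
From now on $u:=\lambda\sin\alpha$. Call $Z$ *safe* if $F(Z)<f(u)$. The subspace $X$ is safe.

**The effect of one outlier.** The line
$$L_\theta(v)=\frac{2(v\cos2\theta+\sin^2\theta)}{\sin2\theta}$$
is tangent to $2\sqrt{v(1-v)}$ at $v=\sin^2\theta$. By the definition of $b$ and the monotonicity of $\omega$, we have $b/\omega(\sqrt v)\ge2\sqrt{v(1-v)}$ on $[0,1]$, with equality at $\sin^2\theta^\star$. The left side is convex by (W1), so the tangent at that point supports it:
$$\omega(\delta)L_{\theta^\star}(\delta^2)\le b\qquad(\delta\ge0).\tag{5}$$
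Fix $\theta\in(0,\theta^\star)$ so close to $\theta^\star$ that $\omega(\delta)L_\theta(\delta^2)\le b'$ on $[0,1]$. With $\kappa:=\tan2\theta$, this reads
$$\omega(\delta)\Big(\delta^2+\frac{\sin^2\theta}{\cos2\theta}\Big)\le\frac{\kappa b'}2\qquad(0\le\delta\le1).\tag{6}$$

The first lemma says that no safe subspace suppresses the inliers more than a single tilt by $\alpha$ does.

**Lemma 1.** *If $Z$ is safe, then $\mathbf Q(Z)\succeq m(u)\boldsymbol\Sigma$.*

*Proof.* The case $Z=X$ is clear. Otherwise, write $\mathbf x=\boldsymbol\Sigma^{1/2}\mathbf g$. Then $\delta=\operatorname{dist}(\mathbf x,Z)$ is a nonzero seminorm of $\mathbf g$. Define the continuous increasing function $T$ by $\mathbb P(\delta\le T(a))=\mathbb P(|g|\le a)$. The S-inequality gives $tT(a)\le T(ta)$ for $t\le1$, so $T(a)/a$ is nonincreasing.

Let $\zeta=|\mathbf w^\top\mathbf g|$ for a unit vector $\mathbf w$. We must show $\mathbb E[\zeta^2\omega(\delta)]\ge m(u)$. Since $\omega$ is nonincreasing and $\delta$ has the law of $T(\zeta)$, the rearrangement inequality gives $\mathbb E[\zeta^2\omega(\delta)]\ge\mathbb E[\zeta^2\omega(T(\zeta))]$. So it suffices to prove
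$$\mathbb E[\zeta^2\omega(T(\zeta))]\ge\mathbb E[\zeta^2\omega(u\zeta)] .\tag{7}$$
This is immediate if $T(a)\le ua$ for all $a$.

Otherwise, we use safety, which says $\mathbb E\rho(T(\zeta))<\mathbb E\rho(u\zeta)$. It forces a crossing point $a_0>0$, with $T(a)\ge ua$ before $a_0$ and $T(a)\le ua$ after. Put $\delta_0=ua_0=T(a_0)$. The weight is positive somewhere beyond $\delta_0$. If it were not, we would have $\rho(T(a))\ge\rho(ua)$ for every $a$, contradicting safety.

By (W2), there is thus a finite $k\ge0$ such that $-\omega'(y)\le k\omega(y)/y$ for almost all $y<\delta_0$, and the reverse holds for almost all $y>\delta_0$.

For $a<a_0$ we have $ua\le T(a)\le\delta_0$, and so
$$(ua)^2\big[\omega(ua)-\omega(T(a))\big]\le k\int_{ua}^{T(a)}y\,\omega(y)\,dy .$$
For $a>a_0$ we have $\delta_0\le T(a)\le ua$, and so
$$(ua)^2\big[\omega(T(a))-\omega(ua)\big]\ge k\int_{T(a)}^{ua}y\,\omega(y)\,dy ,$$
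where a jump of $\omega$ only increases the left side. In both cases,
$$(ua)^2\big[\omega(T(a))-\omega(ua)\big]\ge\tfrac k2\big[\rho(ua)-\rho(T(a))\big].$$
Setting $a=\zeta$ and taking expectations proves (7). □

Given $Z$, choose orthonormal bases $\mathbf x_i$ of $X$ and $\mathbf z_i$ of $Z$ with $\mathbf x_i^\top\mathbf z_j=\cos\phi_i\cdot\mathbb 1\{i=j\}$, where the $\phi_i$ are the principal angles. Then
$$\operatorname{dist}^2(\mathbf x,Z)=\sum_i(\mathbf x_i^\top\mathbf x)^2\sin^2\phi_i ,$$
and $\mathbf x_i^\top\mathbf x$ has standard deviation $\sigma_i\ge\lambda$. In particular, **every safe subspace has tilt less than $\alpha$**. Put $\beta_i=\min(\phi_i,\alpha)$ and
$$q(\mathbf x)=\sum_i(\mathbf x_i^\top\mathbf x)^2\sin^2\beta_i,\qquad \ell(\mathbf x)=\sum_i(\mathbf x_i^\top\mathbf x)^2\sin\beta_i\cos\beta_i .$$

**Lemma 2.** *If $Z$ is not safe, then $\mathbb E\rho(\sqrt{q(\mathbf x)})\ge f(u)$ and $\mathbb E\ell(\mathbf x)\ge\lambda^2\sin\alpha\cos\alpha$.*

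*Proof.* If all $\phi_i\le\alpha$, then $q=\operatorname{dist}^2(\cdot,Z)$ on $X$. Otherwise $q(\mathbf x)\ge(\mathbf x_j^\top\mathbf x)^2\sin^2\alpha$ for some $j$. Either way the first claim holds.

Let $u_i=\sigma_i\sin\beta_i$. The first claim and subadditivity give $f(u)\le\sum_if(u_i)$. If $\sum_iu_i<u$, convexity of $f$ on $[0,u]$ and $f(0)=0$ would give $\sum_if(u_i)\le f(\sum_iu_i)<f(u)$. Hence $\sum_iu_i\ge u$, and
$$\mathbb E\ell(\mathbf x)=\sum_i\sigma_iu_i\cos\beta_i\ge\lambda u\cos\alpha .\qquad\square$$

Let $R(\mathbf C)$ be the sum of the $d-r$ smallest eigenvalues of $\mathbf C$.

**Lemma 3.** *Let $Z$ be a leading $r$-dimensional eigenspace of $\mathbf C\succeq0$. There is a symmetric $\mathbf M$ such that*
$$\operatorname{tr}(\mathbf C\mathbf M)\le R(\mathbf C),\qquad \mathbf M\succeq-\frac{\sin^2\theta}{\cos2\theta}\mathbf I,\qquad \mathbf x^\top\mathbf M\mathbf x\ge q(\mathbf x)+\kappa\ell(\mathbf x)\ \text{ on }X .$$

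*Proof.* For each $i$ with $\phi_i>0$, write $\mathbf x_i=\cos\phi_i\,\mathbf z_i+\sin\phi_i\,\boldsymbol\nu_i$. The $\boldsymbol\nu_i$ are orthonormal and orthogonal to $Z$. Also, $\mathbf x_j$ is orthogonal to $\mathbf z_i$ and $\boldsymbol\nu_i$ for $j\ne i$. Set $\theta_i=\min(\theta,\pi/2-\phi_i)$, $\mathbf v_i=\cos\theta_i\,\boldsymbol\nu_i+\sin\theta_i\,\mathbf z_i$, and
$$\mathbf M=\frac1{\cos2\theta}\sum_{\phi_i>0}\Big[\mathbf v_i\mathbf v_i^\top-\sin^2\theta\,(\mathbf z_i\mathbf z_i^\top+\boldsymbol\nu_i\boldsymbol\nu_i^\top)\Big].$$
The second property is immediate.

Since $Z$ is a leading eigenspace, $\mathbf z_i^\top\mathbf C\boldsymbol\nu_i=0$ and $\mathbf z_i^\top\mathbf C\mathbf z_i\ge\boldsymbol\nu_i^\top\mathbf C\boldsymbol\nu_i$. Thus
$$\mathbf v_i^\top\mathbf C\mathbf v_i\le\cos^2\theta\;\boldsymbol\nu_i^\top\mathbf C\boldsymbol\nu_i+\sin^2\theta\;\mathbf z_i^\top\mathbf C\mathbf z_i ,$$
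which gives $\operatorname{tr}(\mathbf C\mathbf M)\le\sum_i\boldsymbol\nu_i^\top\mathbf C\boldsymbol\nu_i\le R(\mathbf C)$.

The third property follows from $\mathbf v_i^\top\mathbf x_i=\sin(\phi_i+\theta_i)\ge\sin(\beta_i+\theta)$ and the identity
$$\frac{\sin^2(\beta+\theta)-\sin^2\theta}{\cos2\theta}=\sin^2\beta+\kappa\sin\beta\cos\beta .\qquad\square$$

**The first exit.** The quantity $R(\mathbf C)$ is the minimum of $\operatorname{tr}(\mathbf C\mathbf P_{Z^\perp})$ over $r$-dimensional $Z$. Testing $\mathbf C_k$ with $Z_{k-1}$ and summing over $k$ gives
$$R(\mathbf C_t)\le\sum_{k\le t}\omega(\delta_k)\delta_k^2 .\tag{8}$$
Let $I_k$ indicate that $\mathbf y_k$ is an inlier, and define
$$\mathbf U_k=I_k\,\omega(\delta_k)\mathbf y_k\mathbf y_k^\top,\qquad V_k=I_k\,\omega(\delta_k)\delta_k^2+(1-I_k)\kappa b'/2 .$$

Suppose that $Z_t$ is the first unsafe estimate. Let $\mathbf W$ be the matrix of its form $q+\kappa\ell$, so that $0\preceq\mathbf W\preceq(1+\kappa)\mathbf I$. Combine (8) with Lemma 3 for $\mathbf C_t$, and use (6) for each outlier. This yields
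$$\sum_{k\le t}\big[\operatorname{tr}(\mathbf W\mathbf U_k)-V_k\big]\le-n\operatorname{tr}(\mathbf W\boldsymbol\Sigma)\le-nf(u),\tag{9}$$
where the last step uses Lemma 2.

Now take any safe $Z'$ and put $\delta=\operatorname{dist}(\mathbf x,Z')$. Holding $\mathbf W$ fixed, (3) and Lemmas 1 and 2 give
$$\mathbb E\big[\omega(\delta)(\mathbf x^\top\mathbf W\mathbf x-\delta^2)\big]\ge\mathbb E\rho(\sqrt q)-F(Z')+\kappa\,m(u)\,\mathbb E\ell\ge\frac\kappa2\Psi(\alpha).$$
Let $\bar{\mathbf U}_k,\bar V_k$ be the conditional means of $\mathbf U_k,V_k$ given the past. They are functions of $Z_{k-1}$, which is safe for $k\le t$. So by (4),
$$\operatorname{tr}(\mathbf W\bar{\mathbf U}_k)-\bar V_k\ge\tfrac\kappa2\big[(1-p)\Psi(\alpha)-pb'\big]>0\qquad(k\le t).\tag{10}$$

Compare (9) with (10). Since $\mathbf W$ is bounded, some entry of the martingale $\sum_{k\le t}(\mathbf U_k-\bar{\mathbf U}_k,\;V_k-\bar V_k)$ has absolute value at least $c_1(n+t)$, for a constant $c_1>0$. This martingale does not involve $\mathbf W$.

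The entries of $\mathbf U_k$ and $V_k$ are bounded by a constant plus the squared norm of a fresh inlier. So each martingale increment has conditional moment generating function at most $e^{K_1h^2}$ for small $|h|$. Chernoff's bound shows that the first exit occurs at time $t$ with probability at most $K_2e^{-c(n+t)}$. Summing over $t$ proves Theorem 1(b). □

### B. Proof of Theorem 1(a)

A *schedule* on $[0,\tau_1]$ specifies two vectors in the unit ball and the probability of choosing the first, all piecewise continuous in $\tau$. At time $t$, the adversary draws its outlier from the schedule at $\tau=t/n$.

**Lemma 4.** *Let $\mathbf A(\tau)$, $0\le\tau\le\tau_1$, have distinct $r$th and $(r+1)$th eigenvalues and leading eigenspace $Z(\tau)$. Suppose that $\mathbf A(0)=\boldsymbol\Sigma$ and*
$$\frac{d\mathbf A}{d\tau}=(1-p)\mathbf Q(Z)+p\,\mathbb E\big[\omega(\operatorname{dist}(\mathbf y,Z))\,\mathbf y\mathbf y^\top\big],\tag{11}$$
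*with $\mathbf y$ drawn from the schedule. Suppose also that the scheduled distances $\operatorname{dist}(\mathbf y,Z(\tau))$ stay bounded away from any jump of $\omega$. Then $Z_{\lfloor n\tau_1\rfloor}\to Z(\tau_1)$ in probability.*

*Proof.* First, $\mathbf Q$ is Lipschitz in $Z$. The weight is a Lipschitz function plus a multiple of some $\mathbb 1_{[0,s]}$, and the claim is clear for the first part. For the second, use polar coordinates and the fact that $a\mapsto\mathbb E[\varrho^2\mathbb 1\{\varrho a\le s\}]$ has bounded derivative when $\varrho$ has a chi distribution.

By the eigenvalue gap, the right side of (11) is therefore Lipschitz in $\mathbf A$ on a tube around the path. Until it leaves the tube, $\mathbf C_t/n$ follows the Euler scheme for (11) with step $1/n$, plus a martingale of total variance $O(1/n)$. Doob's and Gronwall's inequalities give uniform convergence in probability. □

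Fix $0<\varphi_1<\varphi^\star$. It suffices to find a solution of (11) that reaches tilt $\varphi_1$. Let $h(\varphi)=(1-p)\lambda^2m(\lambda\sin\varphi)$, which is positive and nonincreasing. Choose $\theta_1<\theta^\star$ close enough to $\theta^\star$ that $\tilde p:=p\,\omega(\sin\theta_1)$ satisfies
$$\tilde p\sin2\theta_1>h(\varphi)\sin2\varphi\qquad(0\le\varphi\le\varphi_1).\tag{12}$$
Define $\vartheta=\vartheta(\varphi)\in(0,\theta_1]$ by
$$\tilde p\sin^2\vartheta=\min(\tilde p\sin^2\theta_1,\;h\cos^2\varphi).$$

Let $\mathbf z(\varphi)=\cos\varphi\,\mathbf e_r+\sin\varphi\,\mathbf e_{r+1}$. The schedule sends $\mathbf z(\varphi+\vartheta)$ with probability $\omega(\sin\theta_1)/\omega(\sin\vartheta)$, and $\mathbf 0$ otherwise. We seek a block-diagonal solution with $Z=\operatorname{span}[\mathbf e_1,\dots,\mathbf e_{r-1},\mathbf z(\varphi)]$.

Let the block on $\mathbf e_r,\mathbf e_{r+1}$ have eigenvalues $\mu+\Delta$ and $\mu$, with leading eigenvector $\mathbf z(\varphi)$. On this block, (11) becomes
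$$2\Delta\dot\varphi=\tilde p\sin2\vartheta-h\sin2\varphi,\qquad \dot\Delta=\tilde p\cos2\vartheta+h\cos2\varphi,\qquad \dot\mu=\tilde p\sin^2\vartheta+h\sin^2\varphi,$$
starting from $\varphi=\mu=0$ and $\Delta=\lambda^2$. If $\pi/4<\varphi\le\varphi_1$, then $h(\varphi)\le h(\pi/4)<\tilde p$ by (12). We check three facts.

*The block keeps its gap.* For $\varphi\le\pi/4$, clearly $\dot\Delta\ge0$. For $\varphi>\pi/4$, the definition of $\vartheta$ gives $\dot\Delta\ge\tilde p-h>0$.

*The other directions stay ahead.* We have $\dot\mu\le h$. For $i<r$, the $i$th diagonal entry grows at rate $(1-p)\lambda_i^2\,\mathbb E\omega(\lambda|g|\sin\varphi)$. This is at least $h$, because $g^2$ and $\omega(\lambda|g|\sin\varphi)$ are oppositely ordered. So $Z$ is the leading eigenspace, with gap at least $\lambda^2$.

*The tilt increases.* If $\vartheta=\theta_1$, this is (12). Otherwise $h\cos^2\varphi=\tilde p\sin^2\vartheta<\tilde p/2$, so $h<\tilde p$ holds for $\varphi\le\pi/4$ as well. Then
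$$\tilde p\sin\vartheta\cos\vartheta=\sqrt{h\cos^2\varphi\,(\tilde p-h\cos^2\varphi)}>h\cos\varphi\sin\varphi .$$

By compactness, $\Delta\dot\varphi$ is bounded below by a positive constant while $\varphi\le\varphi_1$. Since $\Delta$ grows at most linearly, $\varphi$ reaches $\varphi_1$ in finite time. The scheduled distances are at most $\sin\theta_1<\sin\theta^\star$, which is below any jump of $\omega$, so Lemma 4 applies. □

### C. Proof of Corollary 1

(i) For $0<\theta\le\pi/4$,
$$\omega(\sin\theta)\le\frac b{\sin2\theta}\le b\Big(1+\frac1{2\sin\theta}\Big).$$
For $\delta\ge1/\sqrt2$ we have $\omega(\delta)\le b$. So $\omega(\delta)\le b(1+1/(2\delta))$ for all $\delta>0$, which gives $\Psi/b\le\lambda^2+\lambda\,\mathbb E|g|$.

(ii) The function $\tilde\omega(\delta)=L_{\theta^\star}(0)/L_{\theta^\star}(\delta^2)$ is a Cauchy weight, constant if $\theta^\star=\pi/4$. By tangency, its largest torque is $\tilde b=L_{\theta^\star}(0)$. Now (5) says $\omega/b\le\tilde\omega/\tilde b$, so $\Psi/b\le\tilde\Psi/\tilde b$ pointwise. The claim follows from (2). □

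### D. Proof of Theorem 2

The attack uses two kinds of outliers. Those of the first kind have no residual, and build a strong direction that swings inside $Z$. Those of the second kind have almost no weight, and rock $Z$ sideways in phase with that swing. Together they produce a net rotation.

**Coordinates.** Put $N=p/4$ and $\varepsilon=\lambda/\sqrt N$. The hypothesis gives $N^{3/2}\ge64\lambda^2$ and $\varepsilon<1/8$. Below, $o(1)$ refers to $s\to0$ with $\lambda,p$ fixed, uniformly in time.

With $\boldsymbol\nu_0=-\sin\varphi\,\mathbf e_1+\cos\varphi\,\mathbf e_3$, define the orthonormal frame
$$\mathbf z_1=\cos\varphi\,\mathbf e_1+\sin\varphi\,\mathbf e_3,\quad \mathbf z_2=\cos\psi\,\mathbf e_2+\sin\psi\,\boldsymbol\nu_0,\quad \boldsymbol\nu=-\sin\psi\,\mathbf e_2+\cos\psi\,\boldsymbol\nu_0 .$$
We seek a solution of (11) with $Z=\operatorname{span}[\mathbf z_1,\mathbf z_2]$. In this frame, write $\mathbf A/(1+\tau)=\operatorname{diag}(\mathbf S,\mu)$, with $\mathbf S$ of size $2\times2$. Let $\mathbf B$ be the right side of (11) in the same frame.

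Let primes denote derivatives in $\sigma=\log(1+\tau)$. Put $\mathbf k=(\varphi'\cos\psi,\ \psi')^\top$ and $\mathbf J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Then (11) is equivalent to
$$(\mathbf S-\mu\mathbf I)\mathbf k=(B_{13},B_{23})^\top,\tag{13}$$
$$\mathbf S'+\varphi'\sin\psi\,(\mathbf J\mathbf S-\mathbf S\mathbf J)=\mathbf B_{1:2,1:2}-\mathbf S,\qquad \mu'=B_{33}-\mu .\tag{14}$$

**The inliers.** Let $\mathbf H$ be their contribution to $\mathbf B$. Clearly $0\preceq\mathbf H\preceq\lambda^2\mathbf I$. Since $\delta\,\omega(\delta)\le s$, both $|H_{13}|$ and $H_{33}$ are at most $s\lambda$.

By isotropy, $\mathbf Q(Z)\boldsymbol\nu$ equals $\mathbf P_X\boldsymbol\nu$ times a number in $[0,\lambda^2]$. Also $|\mathbf z_2^\top\mathbf P_X\boldsymbol\nu|\le|\mathbf z_2^\top\mathbf e_3|\le|\psi|$. Hence $|H_{23}|\le\lambda^2|\psi|$.

**The schedule.** Let $\chi=\varepsilon(\cos\sigma-\sin\sigma)$. With equal probabilities, the adversary sends
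$$(\mathbf z_1+\chi\mathbf z_2)/\sqrt2\qquad\text{or}\qquad(\xi/2)\mathbf z_2+\sqrt s\,\boldsymbol\nu ,$$
where $\xi\in[-1,1]$ is a control. The first vector adds $N\left[\begin{smallmatrix}1&\chi\\\chi&\chi^2\end{smallmatrix}\right]$ to the upper block of $\mathbf B$. The second has weight $\sqrt s$, so it adds $Ns\xi$ to $B_{23}$ and $O(\sqrt s)$ to $B_{22}$ and $B_{33}$.

Until $\sigma_0=2\pi\lceil1/s\rceil$, replace the second vector by $\mathbf 0$, so that $\varphi=\psi=\mu=0$. After $\sigma_0$, prescribe
$$\psi=-\frac{8s}{\sqrt N}\sin\sigma .$$
The first row of (13) then defines $\varphi'$, and the second defines $\xi$. Together with (14), this is a closed system for $(\varphi,\mathbf S,\mu)$.

**Estimates.** Let $\mathbf S^\circ$ be the periodic solution of $\mathbf S'=N\left[\begin{smallmatrix}1&\chi\\\chi&\chi^2\end{smallmatrix}\right]-\mathbf S$. It does not depend on $s$, and it is positive definite because $\chi$ is not constant. Its entries satisfy
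$$S^\circ_{11}=N,\qquad S^\circ_{12}=N\varepsilon\cos\sigma,\qquad S^\circ_{22}\le2\lambda^2 .$$

For $\sigma\ge\sigma_0$, as long as $|\xi|\le1$ and $|\varphi'|\le\sqrt s$, variation of constants in (14) gives
$$\mathbf S=\mathbf S^\circ+\mathbf E+o(1),\qquad 0\preceq\mathbf E\preceq\lambda^2\mathbf I,\qquad\mu=o(1).$$
Here $\mathbf E$ collects the initial data and the inliers. For small $s$, it follows that $Z$ is the leading eigenspace with a positive gap, and that
$$0.9N\le S_{11}-\mu\le1.1N,\qquad|S_{12}-N\varepsilon\cos\sigma|\le\lambda^2,\qquad|S_{22}-\mu|\le4\lambda^2 .$$

The first row of (13) now gives $|(S_{11}-\mu)k_1-8s\lambda\cos^2\sigma|\le2s\lambda$. Hence
$$k_1\ge\frac{s\lambda}N(7\cos^2\sigma-3),\qquad|k_1|\le\frac{12s\lambda}N .\tag{15}$$
The second row gives
$$Ns|\xi|\le|S_{12}k_1|+|(S_{22}-\mu)k_2|+|H_{23}|\le(14+32+8)\,s\lambda\varepsilon ,$$
so $|\xi|\le54\lambda^2/N^{3/2}\le54/64$. Both provisional bounds thus hold strictly, at $\sigma_0$ and afterwards, and the solution continues for all time.

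The mean of $7\cos^2\sigma-3$ is $1/2$, and $\cos\psi=1-o(1)$. By (15), $\varphi$ gains a fixed positive amount in each period, and so reaches $\pi/2$ in finite time. At that moment $\mathbf e_3=\mathbf z_1\in Z$, so the tilt is $\pi/2$. Huber's weight is Lipschitz, and Lemma 4 completes the proof. □
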